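# One Extra Wire Suffices: Same-Depth Grafting of Circuits with $O(d)$ Wires into Pretrained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to graft an exact circuit into a pretrained language model gives each circuit wire its own residual coordinate, either by widening the model or by deleting directions that it uses. We prove that one extra coordinate suffices for a circuit several times wider than the model. Take any pre-RMSNorm SwiGLU Transformer of width $d$ and depth $L$, and any depth-$L$ circuit of lookup gates and fixed-lag fetches on $k(d-1)$ bounded integer wires. We construct a model of width $d+1$ and the same depth that runs the circuit exactly and follows the host within $\eta$ per block. For fixed $k$, it appends polynomially many neurons and heads, and it needs no rank or sparsity assumption. The construction is randomized and succeeds with high probability on each prompt of bounded length; with larger weights it succeeds on all of them. It assumes real arithmetic and an untied input embedding, and fetches require a start token and two slow RoPE frequencies. For grafts that append no heads and do not depend on the host's token mixers, we prove that the one extra coordinate is necessary.

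## 1 Introduction

Compilers such as Tracr turn programs into Transformer weights (Weiss et al., 2021; Lindner et al., 2023). To place such a program inside a pretrained model, one must find room for it in a residual stream that is already in use.

Sah (2026) considers two sources of room. Deleting $K$ directions of the host costs at least the sum of its $K$ smallest second-moment eigenvalues, by Ky Fan's theorem. Appending $K$ coordinates avoids this loss, but his arithmetic circuits use $K=1{,}140$ and $K=2{,}555$ at $d=2{,}560$. In both cases every wire occupies a coordinate.

We ask whether this is necessary when no layers may be added. Storing wires in low-order digits does not work by itself. Every attention layer adds an arbitrary real vector that destroys those digits, and there is no spare layer in which to unpack them. We show how to overcome both difficulties.

**Table 1. Cost of a circuit with $G$ wires at unchanged depth.**

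| Method | Width | Effect on the host | Range of $G$ |
|---|---|---|---|
| Projection (baseline in Sah, 2026) | $d$ | loses $G$ directions | $G<d$ |
| Width extension (Sah, 2026) | $d+G$ | small drift | any |
| **Theorem 4.1** | $d+1$ | arbitrarily small drift | $k(d-1)$ |
| **Corollary 4.2(2)** | $d$ | loses one direction, plus arbitrarily small drift | $k(d-2)$ |

Our two rows pay in neurons and heads, polynomially for each fixed $k$.

**Scope and Contributions.**

1. **Analytical primitives (Section 3).** One bias-free SwiGLU layer evaluates lookup tables of linear forms, despite the unknown normalization scale. A pre-norm SwiGLU sublayer has a periodic approximation of polynomial size. Under a mild RoPE condition, softmax heads can move packed digits between tokens.
2. **One-wire grafting (Section 4).** These primitives run the host and the circuit together in width $d+1$ and depth $L$.
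3. **Lower bounds (Section 5).** Head-free, mixer-independent grafts need at least one extra coordinate. Encodings that are continuous in the host state carry no more than the extra coordinates could carry alone.

All results are theoretical. Proofs are in Appendix A.

## 2 Related Work

**Compiled Circuits in Pretrained Models.** Our setting is that of Sah (2026), from whom we take the reference wire and the use of a signed RoPE kernel with a sink. Tracr-Injection installs compiled programs by distillation (Vergara-Browne & Soto, 2025). Oskin (2026), Marosi (2026) and Zeng et al. (2026) write circuits or payloads into particular checkpoints, using features such as null spaces and dormant neurons. Our guarantee also covers hosts with no such slack.

**Width and Superposition.** Narrow networks can imitate wide ones when depth may grow (Hanin & Sellke, 2017; Vardi et al., 2022), and the latter work packs many numbers into one coordinate. Computation in superposition relies on sparse activity (Elhage et al., 2022; Adler & Shavit, 2024). Here depth is fixed, all wires may be active, and the host's attention keeps writing to every host coordinate.

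**Lattice Codes and Shallow Networks.** Hiding messages in a quantized signal comes from dirty-paper coding and quantization index modulation (Costa, 1983; Chen & Wornell, 2001). Decoding an integer combination without decoding its terms is the idea behind Kronecker substitution and compute-and-forward (Nazer & Gastpar, 2011). Writing a function of a weighted sum as a sum of thresholds is classical (Hajnal et al., 1993). We sample Fourier features as in Barron (1993) and Rahimi & Recht (2007); Safran et al. (2019) study shallow approximation of radial functions. Huben & Morris (2023) use heads with a bias token as neurons.

## 3 Problem Setup and Analytical Primitives

**Hosts.** Write $|\cdot|$ for the Euclidean norm, and let $d\ge2$. Fold the RMSNorm gains into the adjacent matrices, and choose units so that the RMSNorm constant $\varepsilon>0$ satisfies $d\varepsilon=1$. Normalization is then the 1-Lipschitz map
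$$N(h)=h/\sqrt{1+|h|^2}.$$

A prompt has a start token at position $0$, followed by at most $n$ tokens from a vocabulary $\mathcal V$ that excludes it. The states $h_t^0$ are token embeddings. Block $\ell\le L$ is the map $h^{\ell}=\mathcal H_\ell(h^{\ell-1})$ given by
$$z_t=h_t^{\ell-1}+A_\ell\big(N(h_0^{\ell-1}),\dots,N(h_t^{\ell-1})\big),\qquad h_t^\ell=z_t+F_\ell(N(z_t)).$$
The logits are linear in $N(h_t^L)$. Each MLP has the form
$$F(v)=\sum_{j=1}^m f_j\,\operatorname{SiLU}(g_j\cdot v)\,(g_j'\cdot v).$$

Let $B\ge1$ bound the norms of all embeddings and all $f_j,g_j,g_j'$. The *mixer* $A_\ell$ may be any map on sequences in the unit ball that is bounded by $B$ and is $B$-Lipschitz for the maximum over positions. Every softmax attention layer qualifies for some $B$. Each block is then $\Lambda$-Lipschitz, with $\Lambda=(1+B)(1+3mB^3)$.

An *$\eta$-trajectory* is a family $\tilde h_t^\ell$ such that, at every position, $\tilde h^0$ is within $\eta$ of $h^0$ and $\tilde h^\ell$ is within $\eta$ of $\mathcal H_\ell(\tilde h^{\ell-1})$.

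**Circuits.** A circuit has $G=k(d-1)$ integer wires $u_t\in\mathbb Z^G$ at each position $t\ge1$, initialized by an arbitrary function of the token. Each of its $L$ stages is a fetch step followed by a gate step:
$$u_t\leftarrow u_t+\sum_j c_j\,u_{t-\kappa_j,\,i_j},\qquad\qquad u_t\leftarrow\sum_j c_j'\,\varphi_j(w_j\cdot u_t).\tag{1}$$
Here $c_j,c_j',w_j\in\mathbb Z^G$, the lags satisfy $0\le\kappa_j\le n$, the tables $\varphi_j:\mathbb Z\to\mathbb Z$ are arbitrary, and $u_s=0$ for $s\le0$.

The circuit acts on the output through a matrix $\Xi\in\mathbb R^{d\times G}$. The *target* final state is
$$N(h_t^L+\Xi u_t^L).$$
Wherever $\Xi u_t^L=0$, the target is the host's own output, even if the circuit was active at earlier positions.

Let $W\ge1$ bound the number of terms in each sum of (1), and the absolute values of all wires, table values, and entries of $c_j,c_j',w_j,\Xi$.

This class includes bounded integer products. It also includes layered depth-$L$ threshold circuits on the bits of the last $n$ tokens, with up to $G-\lceil\log_2|\mathcal V|\rceil$ gates per layer and $W$ polynomial in their size and integer weights.

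**Grafts.** A *$K$-wire graft* has $L$ blocks and states $\bar y\in\mathbb R^{d+K}$. With the same $\varepsilon$, it normalizes to $\bar y/\sqrt{\beta^2+|\bar y|^2}$, where $\beta^2=(d+K)/d$. The host's mixers, neurons and output matrix remain in place and act on the first $d$ coordinates. The graft supplies a new input embedding. It may append bias-free SwiGLU neurons to each MLP, and RoPE softmax heads alongside each mixer.

For $K=1$ we write the state as $(y,r)$ and its normalization as $(\hat y,\hat r)=\lambda(y,r)$. We use only $1\le\beta^2\le2$. Appended heads need two RoPE frequencies such that, for some $\mu\in(0,1]$,
$$\cos(\omega_1j)-\cos(\omega_2j)\le-\mu\qquad(1\le j\le n).\tag{R}$$
This holds whenever $0\le\omega_2<\omega_1\le\pi/n$.

**Geometric Intuition.** Round the host state to $\Delta x$ with $x\in\mathbb Z^d$, and store it twice, in a large base $R$. After the mixer has written a real vector $a$, the stream has the form
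$$y=\underbrace{R^{k+2}x}_{\text{read by the mixer}}+\underbrace{R^{k+1}p^{(k+1)}+\dots+Rp^{(1)}}_{\text{used by the circuit}}+\underbrace{\Delta x+a}_{\text{read by the MLP}}.$$

Normalization shows the mixer only the leading copy. Its write is bounded, so it lands on the trailing copy and leaves the middle digits intact. A periodic version of the host's MLP sees only the trailing copy, so no unpacking layer is needed. Rounding each Fourier term separately returns the output to the lattice within the same layer.

**Theorem 3.1 (One-Layer Scale-Free Lookup).** *Suppose the extra coordinate holds a known constant $r\ge1$.*

1. *For each affine form $q(y)$ and $S>0$, there are $2(d+1)$ bias-free SwiGLU neurons whose output $\Gamma$ satisfies*
$$\big|\Gamma-\mathbf 1[q(y)>0]\big|\le\sqrt{d+1}\;e^{-(S\lambda|q(y)|-1)/2}\qquad\text{whenever }S\lambda|q(y)|\ge1.$$
2. *Let $[s]$ be $s$ rounded down to the grid $\Delta(\mathbb Z+\theta)$, where $0<\Delta\le1$. Let $w\in\mathbb R^d$, $\phi:\mathbb R\to\mathbb R^d$ and $\gamma,\zeta\in(0,1)$, and let $\Omega$ bound $d,r,1/\Delta,|w|,|y|,|\phi|$. Then $\Omega^{O(1)}$ neurons with weights at most $(\Omega/\gamma\zeta)^{O(1)}$ output $\phi([w\cdot y])$ within $\zeta$ whenever $w\cdot y$ is at distance at least $\gamma$ from the grid.*

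Sah's single-layer impossibility theorem lets the entire normalized input shrink to zero. Our gate reads all coordinates, and a weighted sum of their squares is constant.

**Theorem 3.2 (Periodic Extension of a Pre-Norm MLP).** *Let $Z\ge1$ and $0<\zeta<1$. There is $P_0\le(dmBZ/\zeta)^{O(1)}$ such that, for every integer $P\ge P_0$, some function*
$$\Phi(z)=\sum_{j=1}^J b_j\cos\big(2\pi\,\nu_j\cdot z/P+\vartheta_j\big),\qquad b_j\in\mathbb R^d,\ \nu_j\in\mathbb Z^d,$$
*is within $\zeta$ of $z+F(N(z))$ on $|z|\le Z$, with $J$, $|b_j|$ and $|\nu_j|/P$ at most $P_0$.*

**The Encoding.** Fix integers $Q\ge\max(k,d,W,8)$ and $R\ge12Q^5$, a step $\Delta\in[1/Q,1/8]$, and $r=R^{k+2}/\Delta$. For $x\in\mathbb Z^d$ and $u\in\mathbb Z^G$, define *planes* in $\mathbb Z^d$ as follows.

- The planes $p^{(1)},\dots,p^{(k)}$ have first coordinate $0$ and list $u$ in their other coordinates.
- The tag plane is $p^{(k+1)}=(0,x_1,\dots,x_1)$.
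- The top plane is $p^{(k+2)}=x$.

The map
$$\operatorname{Enc}(x,u)=\Delta x+\sum_{j=1}^{k+2}R^jp^{(j)}$$
is linear in $(x,u)$. Call $(x,u)$ *admissible* if $|x|\le Q$ and $\|u\|_\infty\le W$.

**Theorem 3.3 (Reading and Routing Packed Wires).** *Let $(x,u)$ be admissible, and let the extra coordinate hold $r$.*

1. *If $|y-\operatorname{Enc}(x,u)|\le1$, then $|\hat y-N(\Delta x)|\le Q^2/R$.*
2. *For each $w\in\mathbb Z^G$ with $\|w\|_\infty\le W$, there is $\tilde w\in\mathbb R^d$, independent of $(x,u)$ and of norm at most $1$, such that*
$$\tilde w\cdot\big(\operatorname{Enc}(x,u)+\rho+\alpha\mathbf e_1\big)\in w\cdot u+R\mathbb Z+[-\tfrac14,\tfrac14]$$
*for all $|\rho|\le Q$ and $\alpha\in\mathbb R$. Moreover $|w\cdot u|<R/2$.*
3. *Assume (R). Suppose position $0$ holds $(\beta\Delta o,0)$, where $o\in\mathbb Z^d$ is known, $|o|\le Q$ and $o_1\ne0$. Suppose each position $t\ge1$ holds $(y_t,r)$, with $y_t$ within $1$ of an admissible encoding of wires $u_t$. For any fetch step, there are $R^{O(k)}$ heads with weights at most $(Rn/\mu)^{O(k)}$ that write*
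$$R\mathbf e_1+\operatorname{Enc}\Big(0,\sum_jc_j\,u_{t-\kappa_j,i_j}\Big)$$
*within $1/Q$ at every $t\ge1$. At position $0$ they write exactly $R\mathbf e_1$.*

## 4 One-Wire Circuit Synthesis

**Theorem 4.1 (One Extra Wire Suffices).** *Fix a host and a circuit, and assume (R). Let $\eta,\delta\in(0,1)$ and $\Pi=kdLmBW/\eta$. There is a random one-wire graft with at most $\Pi^{O(k)}$ appended neurons and heads, and with new weights at most $(\Pi n/\mu\delta)^{O(k)}$, that has the following property.*

*For each prompt, with probability at least $1-\delta$, the host has an $\eta$-trajectory $\tilde h$ such that at every position $t\ge1$:*

1. *the input of block $\ell+1$ is $(y,r)$ with $|y-\operatorname{Enc}(\tilde h_t^\ell/\Delta,\,u_t^\ell)|\le\eta$, where $u_t^\ell$ is the exact circuit state after $\ell$ stages;*
2. *the final normalized state is within $\eta$ of $N(\tilde h_t^L+\Xi u_t^L)$.*

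*If the circuit has no fetches, then (R) is unnecessary, no heads are appended, and the graft depends on the mixers only through $B$.*

The implied constants are absolute. With fetches, the only further information used about the mixers is their action at the start token. The bound on the number of neurons and heads does not depend on $\delta$.

**Corollary 4.2 (All Prompts, and Fixed Width).** *Under the same assumptions, let $\zeta\in(0,1)$.*

1. *Some one-wire graft has its final normalized state within $\zeta$ of the target at every position $t\ge1$ of every prompt. For fixed $k$ and $L$, it appends $\operatorname{poly}(d,m,B,W,1/\zeta)$ neurons and heads. Its weights may be exponential in $n$.*
2. *Let $d\ge3$, let $e$ be a unit vector, and project all host embeddings and sublayer outputs onto $e^\perp$. For this projected host and any circuit with $k(d-2)$ wires, the conclusion of part 1 holds for a model of width $d$.*

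For states with second-moment eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, the projection in part 2 can be chosen with mean squared displacement $\sigma_d$. Giving $G$ wires their own directions costs at least $\sigma_{d-G+1}+\dots+\sigma_d$, and is impossible for $G>d$.

## 5 Lower Bounds

Our construction uses an extra coordinate and a quantized host state. The next theorem shows, in two precise senses, that both are needed.

**Theorem 5.1 (Necessity of the Wire and of Quantization).**

1. *Take $L=1$, $F=0$, and two tokens $\tau\in\{0,1\}$ with a common embedding $h$. Let the circuit store $\tau$ and output $\Xi u=3\tau\mathbf e_1$. Consider a random zero-wire graft with no appended heads, of any size, chosen independently of the mixer. Suppose that for every mixer with bound and Lipschitz constant at most $2$, and for each one-token prompt, it is within $\eta$ of the target with probability at least $9/10$. Then $\eta\ge c/\sqrt d$, where $c>0$ depends only on $|h|$.*
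2. *For each message $\tau$ in a set $\mathcal M$, let $\mathcal E_\tau$ be a continuous map from the closed unit ball of $\mathbb R^d$ to the ball of radius $Y$ in $\mathbb R^{d+K}$. Suppose the first $d$ normalized coordinates of $\mathcal E_\tau(h)$ are always within $1/2$ of $N(h)$, and the images for different messages are at distance at least $\gamma>0$. Then $|\mathcal M|\le(1+2Y/\gamma)^K$.*

By part 1 and Theorem 4.1, head-free, mixer-independent grafts of fetch-free circuits need exactly one extra coordinate to reach arbitrarily small drift.

Part 2 is a nonlinear counterpart of the Ky Fan obstruction. A continuous encoding with one extra coordinate and polynomial dynamic range carries $O(\log d)$ bits. The quantized encoding carries $\Omega(d)$ bits.

## 6 Discussion, Limitations, and Conclusion

**(1) Cost.** The polynomials have large degree, and the construction is not a practical substitute for width extension. The host's mixers are reused, but its MLP neurons are cancelled and their function is rebuilt. The proofs assume real arithmetic, and the dynamic range far exceeds what BF16 resolves. Exponential growth of that range in $k$ is unavoidable: $(2W+1)^G$ unit-separated points in $\mathbb R^{d+1}$ need a radius $Y$ with $1+2Y\ge(2W+1)^{k/3}$.

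**(2) Scope.** Tied embeddings must be untied. The circuit acts through the host's output matrix, so it can force only tokens that this matrix ranks first in some direction. Passing from per-block to end-to-end error costs a worst-case factor $(L+2)\Lambda^L$.

**(3) Zero wires.** We do not obtain arbitrarily small drift at width exactly $d$. Theorem 5.1(1) excludes it only for head-free grafts that must work for all bounded Lipschitz mixers. The question remains open at polynomial size for grafts that append heads or exploit the attention weights.

**Conclusion.** At unchanged depth and polynomial cost, a pretrained residual stream with one added coordinate can carry a circuit with any constant multiple of $d$ wires, whatever the rank of the host's activations.

## Impact Statement

Residual width does not limit the number of wires in a hidden circuit to the number of unused coordinates, and those wires need not form a separate block. Checkpoint audits should not assume either. The grafts built here remain conspicuous through their neuron counts and weight magnitudes.

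## Appendix A: Complete Proofs

### A.1 Proof of Theorem 3.1 (One-Layer Scale-Free Lookup)

**Part 1 (Thresholds).** The vector $v=(\hat y,\sqrt{1+\beta^2/r^2}\,\hat r)$ is linear in the normalized state, and
$$|v|^2=\lambda^2(|y|^2+r^2+\beta^2)=1.$$
For $q(y)=w\cdot y-b$, the quantity $\hat q=w\cdot\hat y-(b/r)\hat r=\lambda q(y)$ is also linear in the normalized state. Put
$$\Gamma=\frac12\sum_{i=1}^{d+1}\big(\operatorname{SiLU}(S\hat q+v_i)-\operatorname{SiLU}(S\hat q-v_i)\big)v_i.$$

Suppose $S|\hat q|\ge1$. With ReLU in place of SiLU, this expression equals $|v|^2=1$ for $\hat q>0$ and $0$ for $\hat q<0$. The error bound follows from
$$|\operatorname{SiLU}(s)-\operatorname{ReLU}(s)|=\frac{|s|}{1+e^{|s|}}\le e^{-|s|/2}$$
and $\sum_i|v_i|\le\sqrt{d+1}$.

For later use, SiLU is 2-Lipschitz, so $|\Gamma|\le2$ also on states whose extra coordinate is $0$.

**Part 2 (Tables).** Let $s_0<\dots<s_M$ be the grid points in $[-\Omega^2-2,\Omega^2]$. For $|s|\le\Omega^2$ off the grid,
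$$\phi([s])=\phi(s_0)\mathbf 1[s>s_0]+\sum_{i=1}^M\big(\phi(s_i)-\phi(s_{i-1})\big)\mathbf 1[s>s_i].$$
Apply Part 1 to each of these $O(\Omega^3)$ thresholds, with $s=w\cdot y$. Since $\lambda\ge1/(2\Omega)$, it suffices to take $S=O(\Omega\gamma^{-1}\log(\Omega/\zeta))$. ∎

### A.2 Proof of Theorem 3.2 (Periodic Extension)

Here "polynomial" means polynomial in $d,m,B,Z,1/\zeta$. Let $\epsilon\in(0,1)$ be an inverse-polynomial tolerance, fixed in Step 3. Put $s=1+|z|^2$, and let $\operatorname{sig}$ be the logistic function. A host neuron computes
$$(g\cdot z)(g'\cdot z)\,\Psi(z),\qquad\Psi(z)=s^{-1}\operatorname{sig}(g\cdot z/\sqrt s).$$

**Step 1 (A Fourier representation of $\Psi$).** The classical integral
$$\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega=\tfrac12\tanh\tfrac t2=\operatorname{sig}(t)-\tfrac12$$
gives, after rescaling $\omega$ by $\sqrt s$,
$$\Psi(z)=\frac1{2s}+\int_0^\infty\frac{\sin(\omega\,g\cdot z)}{\sqrt s\,\sinh(\pi\omega\sqrt s)}\,d\omega.\tag{2}$$

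Let $X_0,X_1,\dots$ be independent exponential variables of mean $1$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^d$. Set
$$a_j=\frac{\omega^2}{j^2+\omega^2},\qquad T_\omega=\sum_{j\ge0}a_jX_j,$$
so that $\mathbb E\,T_\omega\le1+\pi\omega/2$. Euler's product for $\sinh$ yields
$$\frac{\sinh\pi\omega}{\sqrt s\,\sinh(\pi\omega\sqrt s)}=\prod_{j\ge0}\frac1{1+a_j|z|^2}=\mathbb E\,e^{-T_\omega|z|^2}=\mathbb E\,e^{i\sqrt{2T_\omega}\,\xi\cdot z}.$$
Likewise $1/s=\mathbb E\,e^{i\sqrt{2X_0}\,\xi\cdot z}$.

On $|z|\le Z$, the integrand of (2) has absolute value at most $BZ/\pi$. Discarding $\omega<\omega_0=\epsilon/(BZ)$ therefore costs at most $\epsilon$. What remains is $\int e^{i\chi\cdot z}\,d\mathfrak m(\chi)$ for a complex measure $\mathfrak m$.

The integral term contributes frequencies $\pm\omega g+\sqrt{2T_\omega}\,\xi$. Their mean norm is at most $\omega B+\sqrt{d(2+\pi\omega)}$, and their weight is $d\omega/\sinh\pi\omega$. Hence
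$$\int(1+|\chi|)\,d|\mathfrak m|\le V,\qquad 1\le V=O\big((B+\sqrt d)\log(2/\omega_0)\big).$$

**Step 2 (Sampling).** Discard frequencies of norm above $V/\epsilon$, at a cost of at most $\epsilon$. Sample $J'$ frequencies from the normalized total variation of the remaining measure, and form the unbiased empirical average. Each sample has modulus at most $V$.

The average and its expectation are both $(V^2/\epsilon)$-Lipschitz. The ball $|z|\le Z$ has a net of mesh $\epsilon^2/V^2$ with at most $(1+2ZV^2/\epsilon^2)^d$ points. By Hoeffding's inequality, some sample of size
$$J'=O\big(dV^2\epsilon^{-2}\log(2ZV/\epsilon)\big)$$
has error at most $\epsilon$ on the net. Its real part is a cosine sum within $5\epsilon$ of $\Psi$ on the whole ball.

**Step 3 (Assembly).** Replace $g\cdot z$, $g'\cdot z$ and each coordinate of $z$ by a single sine, using
$$|t-\alpha^{-1}\sin\alpha t|\le\alpha^2|t|^3/6.$$
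Expand each neuron's product of three factors into cosines, and sum over the neurons. All factors are polynomially bounded. Inverse-polynomial $\alpha$ and $\epsilon$ therefore give a cosine sum within $\zeta/2$ of $z+F(N(z))$, with polynomial length, coefficients and frequencies.

Finally, round each frequency to $(2\pi/P)\mathbb Z^d$. This changes the sum by at most $(\pi\sqrt d\,Z/P)\sum_j|b_j|$, which is at most $\zeta/2$ once $P$ exceeds a polynomial. ∎

### A.3 Proof of Theorem 3.3 (Reading and Routing)

Every plane of an admissible pair has norm at most $\sqrt d\,Q\le Q^2$.

**Part 1 (The mixer's view).** Since $R^{k+2}x=r\Delta x$,
$$|y/r-\Delta x|\le(Q+2Q^2R^{k+1})/r\le3Q^2/(8R).$$
Also $|\hat y-N(y/r)|\le\beta^2/(2r^2)\le R^{-2}$. The claim follows because $N$ is 1-Lipschitz. We note that $|y|/r\le Q/8+1$, which implies $\hat r\ge1/Q$.

**Part 2 (A gate's view).** Arrange $w$ in planes $w^{(1)},\dots,w^{(k)}$ in the same way as $u$, and put
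$$\tilde w=\sum_{j=1}^kR^{-j}w^{(j)}.$$
Then $|\tilde w|\le1$ and $\tilde w\perp\mathbf e_1$.

Expand the inner product. The terms $R^{j'-j}\,w^{(j)}\cdot p^{(j')}$ with $j'>j$ are multiples of $R$. Those with $j'=j$ sum to $w\cdot u$. All remaining terms, including those from $\Delta x+\rho$, total at most
$$\sum_{j=1}^kR^{-j}Q^2\big(2Q+2Q^2R^{j-1}\big)\le3Q^5/R\le1/4.$$
Finally, $|w\cdot u|\le kdW^2\le Q^4<R/2$.

**Part 3 (Routing).** We first build a head that selects either a lagged token or the start token.

*Selector heads.* Let $w\perp o$ and $\vartheta\in\mathbb R$, and put $q_s=w\cdot y_s/R-\vartheta$. Assume
$$1/4\le|q_s|\le3R^{k+2}\qquad(s\ge1),$$
and set $\gamma=\mu/(6R^{k+2})$.

Fix a lag $\kappa$. In each of the two rotary planes of (R), use the query $S\hat r\,(\cos\kappa\omega_i,-\sin\kappa\omega_i)$. Use the respective keys
$$\Big(\hat r+\gamma\big(\tfrac rR\,w\cdot\hat y-\vartheta\hat r\big),\ 0\Big)\qquad\text{and}\qquad(-\hat r,\ 0).$$
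All of these are linear in the normalized state. Both keys vanish at position $0$, so its score is $0$. For $t\ge s\ge1$ and $j=t-s-\kappa$, the score is
$$S\hat r_t\hat r_s\big(\cos\omega_1j-\cos\omega_2j+\gamma q_s\cos\omega_1j\big).$$
The bracket is at most $-\mu/2$ for $j\ne0$, and equals $\gamma q_s$ for $j=0$.

The head therefore selects $s=t-\kappa$ if $s\ge1$ and $q_s>0$, and selects position $0$ otherwise. The attention weight on all other positions is at most $n\,e^{-S\gamma/(4Q^2)}$.

*A key that identifies the wire.* Consider a fetch term with coefficient $c$ and lag $\kappa$, whose wire is stored in coordinate $i\ge2$ of some plane. Take
$$w=o_1\mathbf e_i-o_i\mathbf e_1,$$
so that $w\perp o$ and $|w|\le Q$. If position $s$ encodes $(x,u)$, then $w\cdot y_s/R$ is within $Q^2/R\le1/4$ of the integer
$$I_s=\sum_{j=1}^{k+1}R^{j-1}\,o_1p_i^{(j)}+R^{k+1}\,w\cdot x.$$
Each base-$R$ digit here has absolute value at most $Q^2<R/2$, so the digits are unique and $|I_s|\le R^{k+2}$.

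Since $o_1\ne0$, the integer $I_s$ determines the wire. Through the tag plane it also determines $x_1$. For each integer $I$ arising from an admissible pair, call these two values $u(I)$ and $x_1(I)$.

*A value that vanishes at the source.* For each such $I$, take two selector heads with thresholds $\vartheta=I-\frac12$ and $\vartheta=I+\frac12$. Give both the value
$$v=\hat y_1-\Delta x_1(I)\,\hat r.$$
With hard selection, the first head minus the second equals $v_s-v_0$ if $s=t-\kappa\ge1$ and $I_s=I$. Otherwise the difference is $0$.

At position $0$, the value is the known constant $v_0=N(\Delta o)_1$, and $|v_0|\ge\Delta/Q$. If $I_s=I$, the top plane cancels in $v_s$. Since coordinate $1$ has no middle digits, and $\lambda\le1/r$,
$$|v_s|\le(\Delta|x_1|+1)/r\le Q/r,\qquad|v_s/v_0|\le Q^2/R^{k+2}.$$

Multiply the difference of the two heads by the output vector $-u(I)\operatorname{Enc}(0,c)/v_0$, and sum over $I$. As $|\operatorname{Enc}(0,c)|\le2Q^2R^k$, this writes the required increment with error at most $2Q^5/R^2$. Over all fetch terms, the error is at most $2Q^6/R^2\le1/(2Q)$.

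*Completion.* Add one selector with $w=0$, $\vartheta=1$, value $\hat y_1$ and output vector $R\mathbf e_1/v_0$. It always selects position $0$ and writes $R\mathbf e_1$.

There are $R^{O(k)}$ heads, with values and output vectors of size $R^{O(k)}$. Some $S\le(Rn/\mu)^{O(k)}$ makes their total softmax error at most $1/(2Q)$. At position $0$ every head attends only to that position, so the pairs cancel exactly. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

**Parameters.** Put
$$Z=(L+1)(B+mB^3+1),\qquad\eta'=\eta/(5\Lambda).$$
On an $\eta$-trajectory, $|\tilde h_t^\ell|\le(\ell+1)(B+mB^3+1)\le Z$.

Apply Theorem 3.2 to every block, with accuracy $\eta'$ and a common polynomial period $P$. Let $J,b\ge1$ bound the numbers of terms and the coefficient norms. Set
$$\Delta=\frac{\eta'}{8J(b+\sqrt d)},\qquad Q=\big\lceil\max(k,d,W,Z/\Delta)\big\rceil,$$
and let $R$ be the least multiple of $P$ with $R\ge12Q^5$. Then $Q\ge\max(8/\eta',B+2)$ and $R\le\Pi^{O(1)}$.

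Choose independent uniform offsets $\theta_1,\dots,\theta_L\in[0,1)$. In block $\ell$, brackets denote rounding down to $\Delta(\mathbb Z+\theta_\ell)$.

**The invariant.** Position $0$ does not depend on the prompt. Define $\tilde h_0^\ell=\Delta o^\ell$ in advance, by running the host on the start token and rounding after the embedding and after each block. Always round so that $o_1^\ell\ne0$. Each rounding costs at most $\sqrt d\,\Delta\le\eta$.

We maintain the following at the input of block $\ell+1$, with $\tilde h^0,\dots,\tilde h^\ell$ satisfying the $\eta$-trajectory conditions.

- Position $0$ holds exactly $(\beta\Delta o^\ell,0)$.
- Position $t\ge1$ holds $(\operatorname{Enc}(x,u_t^\ell)+\rho,\ r)$, where $\Delta x=\tilde h_t^\ell$ and $|\rho|\le\eta'$.

These pairs are admissible, since $|x|\le Z/\Delta\le Q$. The new embedding table establishes the invariant for $\ell=0$. No sublayer writes to the extra coordinate.

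**The mixer sublayer.** By Theorem 3.3(1), the host's mixer reads $N(\tilde h_t^\ell)$ within $Q^2/R$ at each $t\ge1$. It reads $N(\tilde h_0^\ell)$ exactly at position $0$. Its output $a$ is therefore within $BQ^2/R\le\eta'$ of the host's output on $\tilde h^\ell$.

Append the heads of Theorem 3.3(3). Let $u'$ be the wires after the fetch step, and let $\rho'$ be the heads' error, so that $|\rho'|\le\eta'$. At $t\ge1$ the stream becomes
$$y=\operatorname{Enc}(x,u')+(\rho+a+\rho')+R\mathbf e_1.\tag{3}$$

Put $z=\Delta x+\rho+a+\rho'$. This vector is within $3\eta'$ of the host's post-mixer state on $\tilde h^\ell$, and $|z|\le Z$. Because $P$ divides $R$,
$$y\equiv z\pmod{P\mathbb Z^d},\qquad\text{so}\qquad\Phi(y)=\Phi(z).$$

**The next host state.** Define the integer vector
$$x^+=\sum_j\operatorname{round}\Big(\Delta^{-1}b_j\cos\big(2\pi[\nu_j\cdot y]/P+\vartheta_j\big)\Big),\tag{4}$$
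with coordinatewise rounding. Then
$$|\Delta x^+-\Phi(z)|\le J\Delta(2\pi b+\sqrt d)\le\eta'.$$
Hence $\tilde h_t^{\ell+1}:=\Delta x^+$ is within $2\eta'+3\Lambda\eta'\le\eta$ of $\mathcal H_{\ell+1}(\tilde h^\ell)_t$.

**The next circuit state.** In (3) we have $|\rho+a+\rho'|\le B+2\le Q$, so Theorem 3.3(2) applies. Since $\Delta\le1/8$, the integer nearest to $[\tilde w_j\cdot y]$ is congruent to $w_j\cdot u'$ modulo $R$. Its residue in $[-R/2,R/2)$ therefore equals $w_j\cdot u'$. Composing this decoding with $\varphi_j$ gives tables $\tilde\varphi_j$ such that, exactly,
$$u^+:=u_t^{\ell+1}=\sum_jc_j'\,\tilde\varphi_j([\tilde w_j\cdot y]).\tag{5}$$

**The MLP sublayer.** Cancel each host neuron by a copy with negated output vector. We want the remaining neurons to write
$$\operatorname{Enc}(x^+,u^+)-\sum_{i=1}^d[y_i]\,\mathbf e_i.\tag{6}$$
By (4), (5) and the linearity of $\operatorname{Enc}$, this is a sum of at most $M=J+W+d$ tables, each of a single rounded linear form in $y$. The forms, table values and states all have size $\Pi^{O(k)}$.

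Apply Theorem 3.1(2) to each table, with margin
$$\gamma=\frac{\delta\Delta}{2(n+1)LM}$$
and total error at most $\eta'/4$. When all margins hold, the residual addition leaves $\operatorname{Enc}(x^+,u^+)$ with error at most $\sqrt d\,\Delta+\eta'/4\le\eta'/2$.

**The start token.** Append one more neuron,
$$\operatorname{SiLU}\big(S(\hat y_1-Q\hat r)\big)\,\hat y_1.$$
At position $0$ we have $\hat r=0$, and the write $R\mathbf e_1$ ensures $\hat y_1\ge1/2$. For $S\ge16$, the neuron's value there is a known constant of at least $1$. Choose its output vector so that position $0$ ends the block at exactly $(\beta\Delta o^{\ell+1},0)$. By the bound $|\Gamma|\le2$ in A.1, this vector has norm $\Pi^{O(k)}$.

At $t\ge1$, equation (3) gives $|y|/r\le Q/8+1$ and hence $\hat r\ge1/Q$. The gate input is then at most $-S/Q$, and the neuron has absolute value at most $e^{-S/(2Q)}$. Some $S\le\Pi^{O(k)}$ makes its contribution at most $\eta'/2$. This restores the invariant.

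**The last block.** In (6), replace $\operatorname{Enc}(x^+,u^+)$ by $r(\Delta x^++\Xi u^+)$, which is also linear in $(x^+,u^+)$. The final normalized state is then within $\eta'/r+r^{-2}\le\eta$ of $N(\tilde h_t^L+\Xi u_t^L)$.

**Probability and size.** Fix a prompt. The input to the MLP of block $\ell$ depends only on $\theta_1,\dots,\theta_{\ell-1}$. Conditionally on these, each linear form at each position is within $\gamma$ of the grid with probability at most $2\gamma/\Delta$. A union bound gives failure probability at most $\delta$. The bounds on size and weights follow from Theorems 3.1(2) and 3.3(3).

**Circuits without fetches.** Encode position $0$ like every other position, giving it the initial wires of an arbitrary token. Omit all appended heads and the start-token neuron. The same proof applies without the term $R\mathbf e_1$, and the construction uses the mixers only through $B$. ∎

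**Proof of Corollary 4.2.** For part 1, induction shows that an $\eta$-trajectory ends within $(L+1)\Lambda^L\eta$ of $h^L$. Take
$$\eta=\frac{\zeta}{(L+2)\Lambda^L},\qquad\delta=\frac1{2|\mathcal V|^n}.$$
Some choice of offsets succeeds on all prompts of length $n$. By causality it also succeeds on all shorter prompts.

For part 2, rotate $e$ to the last basis vector. This preserves the function because the gains have been folded into the matrices, as in Ashkboos et al. (2024). The projected host now has width $d-1$, with the same $N$ and $B$. Use the vacant coordinate as the extra wire, and apply part 1 with $\beta=1$. ∎

### A.5 Proof of Theorem 5.1 (Lower Bounds)

**Part 1 (Zero wires).** We use mixers that read only the current token. The graft is then described by random embeddings $y_0,y_1$ and a random map $D$. On token $\tau$, its output and target are
$$D\big(y_\tau+A(N(y_\tau))\big)\qquad\text{and}\qquad N\big(h+A(N(h))+3\tau\mathbf e_1\big).$$

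Let $\mathcal B$ be the ball of radius $|h|+4$ about the origin. Its image $N(\mathcal B)$ is a ball on which $N^{-1}$ is $C$-Lipschitz, with $C$ depending only on $|h|$. So one output cannot be within $\eta$ of both $N(p)$ and $N(p')$ if $p,p'\in\mathcal B$ and $|p-p'|>2C\eta$. Suppose $\eta<c/\sqrt d$ for a sufficiently small $c$.

*The two embeddings must be close.* Put $\psi(v)=|v-N(h)|/4\le1/2$, and consider
$$A_{\alpha,b}(v)=(\alpha+b\psi(v))\,\mathbf e_1,\qquad\alpha\in[-1,1],\quad b\in\{0,1\}.$$
The target is $N(h+(\alpha+3\tau)\mathbf e_1)$ for either value of $b$.

Condition on the graft, and put $\psi_\tau=\psi(N(y_\tau))$. The mixers $A_{\alpha,1}$ and $A_{\alpha+\psi_\tau,0}$ give $D$ the same input. If $\psi_\tau>2C\eta$, it fails on at least one of them, for every $\alpha\in[-1,1-\psi_\tau]$. For uniform $\alpha$, the failure probabilities for $b=0$ and $b=1$ then sum to at least $3/4$.

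On average over the graft, this sum is at most $1/5$. Hence $\Pr[\psi_\tau>2C\eta]\le4/15$. With probability at least $7/15$, both $N(y_0)$ and $N(y_1)$ are therefore within $8C\eta$ of $N(h)$. For small $c$ they lie in $N(\mathcal B)$, and
$$|y_0-y_1|\le16C^2\eta.\tag{7}$$

*Close embeddings are confused.* Now let $A\equiv a$, with $a$ uniform in the unit ball. Write $\mathrm{vol}_j$ for the volume of the unit $j$-ball. The laws of $y_0+a$ and $y_1+a$ have total variation distance at most
$$|y_0-y_1|\,\mathrm{vol}_{d-1}/\mathrm{vol}_d\le\sqrt d\,|y_0-y_1|.$$
Under (7), this is at most $1/2$ for small $c$.

The possible targets for the two tokens have preimages at distance at least $1>2C\eta$. Their sets of acceptable outputs are thus disjoint. The two failure probabilities therefore sum to at least $\frac7{15}\cdot\frac12>\frac15$, a contradiction.

**Part 2 (Continuous encodings).** Let $f_\tau(h)$ be the first $d$ normalized coordinates of $\mathcal E_\tau(h)$. On the unit sphere,
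$$f_\tau(h)\cdot h\ge1/\sqrt2-1/2>0.$$
If $f_\tau$ had no zero, Brouwer's theorem would give a fixed point of $h\mapsto-f_\tau(h)/|f_\tau(h)|$, contradicting this inequality. So $f_\tau(h_\tau)=0$ for some $h_\tau$, which means $\mathcal E_\tau(h_\tau)\in\{0\}\times\mathbb R^K$.

These points are $\gamma$-separated and lie in a $K$-dimensional ball of radius $Y$. Comparing volumes gives $|\mathcal M|\le(1+2Y/\gamma)^K$. ∎
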